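# Provable Locality in Subspace Clustering: How Low-Rank and How Sparse is LRSSC?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Sparse Subspace Clustering (LRSSC) minimizes $\|C\|_*+\lambda\|C\|_1$ over the self-representations of the data, aiming at a matrix that is both low-rank and sparse. We determine how low-rank and how sparse the result is. When $N$ points cover the unit sphere of a subspace of fixed dimension $d$, every solution behaves like a neighborhood graph with bandwidth $h=(\lambda N)^{-1/(d+1)}$. Its effective rank is of order $h^{-(d-1)}$ and its effective degree is of order $Nh^{d-1}$, so $\lambda$ exchanges one for the other at a fixed product. We also find the order of every eigenvalue of its graph Laplacian. As a consequence, LRSSC clusters densely sampled subspaces exactly at any angle $\theta>0$, starting from $\lambda$ of order $\theta^{-(d+1)}/N$. This threshold is sharp in the worst case, where the largest spectral gap compatible with separation is of order $\theta^2$.

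## 1 Introduction

Data collected from several sources often lie on a *union of low-dimensional subspaces*, and subspace clustering asks which points came from which subspace. In motion segmentation, for example, the trajectories of each rigid object span a subspace of dimension at most four.

Two standard methods write every point as a combination of the data and use the coefficients as edge weights of a graph. Sparse Subspace Clustering (SSC) [2] minimizes the $\ell_1$ norm of the coefficients. It separates subspaces under broad conditions [4], but it can split a subspace into several components [5]. Low-Rank Representation (LRR) [3] minimizes the nuclear norm. It gives dense graphs, but its guarantee requires independent subspaces. Wang, Xu and Leng [1] added the two norms to obtain LRSSC and proved that it separates subspaces when the $\ell_1$ weight is large enough. Their experiments show a tradeoff between separation and connectivity, and they left open whether both can be guaranteed together.

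A more basic question seems not to have been asked. The motivation for LRSSC is that the representation should be low-rank and sparse at once. *Is it?* The guarantees of [1] say that the off-diagonal blocks vanish, but they do not describe the diagonal blocks for any $\lambda>0$.

In this paper, we answer the question for well-sampled subspaces of fixed dimension. Although the program contains no distances, it selects a length scale $h=(\lambda N)^{-1/(d+1)}$. This scale determines the effective rank, the effective sparsity and the whole Laplacian spectrum up to constants. The same analysis lowers the weight needed for separation from at least order $N^{-1/2}$ in [1] to order $N^{-1}$, proves connectivity, and gives the exact order of the tradeoff. Earlier exact clustering results for dependent subspaces post-process the SSC graph [7] or construct a neighbor graph directly [8].

The closest ideas come from quadratic regularization. You et al. [6] showed that the length of a dual vector determines a spherical cap supporting the elastic net solution. Zhang et al. [9] found the same bandwidth exponent as ours for quadratically regularized optimal transport. In both problems the solution is an explicit thresholding of the dual variables. LRSSC has no such formula, because the nuclear norm couples all columns. Tepper et al. [10] observed that the $K$-means semidefinite program produces local kernels, and analyzed a uniform ring. Our results assume no symmetry of the sample.

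## 2 Problem Setup

**Notations:** The columns $x_i$ of $X\in\mathbb R^{n\times N}$ are unit vectors in $\mathcal S_1\cup\dots\cup\mathcal S_L$. The class $X^{(\ell)}$ consists of $N_\ell$ points of $\mathcal S_\ell$, which has dimension $d_\ell\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Distances ignore signs:
$$\rho(x,y)=\min\{\|x-y\|,\|x+y\|\},\qquad |\langle x,y\rangle|=1-\tfrac12\rho(x,y)^2 .$$
Let $\rho_{ij}=\rho(x_i,x_j)$ and $\mathcal N(u,r)=\{i:\rho(x_i,u)\le r\}$.

**Method:** The program of [1] is
$$\textbf{LRSSC}:\qquad \min_C\ \|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0. \tag{1}$$
The columns of $C$ are $c_i$, and the affinity matrix has entries $W_{ij}=|C_{ij}|+|C_{ji}|$. The eigenvalues of its normalized Laplacian are $0=\gamma_1\le\gamma_2\le\dots\le\gamma_N$.

**Criterion of success:** We use the following notion from [1].

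**Definition 1** (Self-Expressiveness Property). *$C$ obeys SEP if $C_{ij}=0$ whenever $x_i$ and $x_j$ belong to different classes.*

Under SEP, the connected components of $W$ are exactly the classes if and only if the *spectral gap* $\gamma_{L+1}$ is positive.

## 3 Theoretic Guarantees

### 3.1 The Deterministic Setup

We begin with a single subspace $\mathcal S$ of dimension $d$.

**Definition 2** (Regular sample). *Let $0<\varepsilon\le1/4$ and $\kappa\ge1$. A sample of $N$ unit vectors in $\mathcal S$ is $(\varepsilon,\kappa)$-regular if $N\varepsilon^{d-1}\ge2\kappa$ and*
$$\kappa^{-1}Nr^{d-1}\le|\mathcal N(u,r)|\le\kappa Nr^{d-1}\qquad\text{for all unit }u\in\mathcal S\text{ and }r\in[\varepsilon,1].$$

Nothing is assumed below the resolution $\varepsilon$. Every ball of radius $\varepsilon$ contains at least two points, so the sample still spans $\mathcal S$ after any one point is removed, and (1) is feasible.

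The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and the largest subspace dimension. So do $K$ and $K'$, whose values may change between statements. None depends on $n$, $L$, $N$ or $\lambda$.

**Definition 3** (Bandwidth and degree). *For $\lambda>0$, let*
$$h=(\lambda N)^{-1/(d+1)},\qquad k=Nh^{d-1}.$$

**Theorem 1** (Bandwidth law). *Let $X$ be $(\varepsilon,\kappa)$-regular in $\mathcal S$ and suppose $\varepsilon\le h\le1$. Every solution of (1) has the following properties.*

*(a) Locality. For all $i,j$,*
$$W_{ij}\lesssim 1/k,\qquad \sum_jW_{ij}\asymp1,\qquad \sum_jW_{ij}\rho_{ij}^2\lesssim h^2 .$$

*(b) Rank. $\|C\|\asymp1$ and $\|C\|_*\asymp\|C\|_F^2\asymp N/k$.*

*(c) Spectrum. If moreover $h\ge K\varepsilon$, then the graph is connected and*
$$\gamma_q\asymp\min\{1,\ h^2q^{2/(d-1)}\}\qquad\text{for all }2\le q\le N. \tag{2}$$

The main step of the proof shows that *every* dual vector has length $\lambda(1+O(h^2))$. The spectral norm constraint in the dual problem implies only that long dual vectors are locally rare. To exclude the exceptions, we multiply the optimality condition by $C^T$. This gives an inequality that controls each dual vector by any well-behaved neighbor. The proofs are in Appendices A and B.

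**Remark 1** (How low-rank, how sparse). By (b), $\operatorname{rank}(C)\ge\|C\|_F^2/\|C\|^2\gtrsim N/k$. Since $\|c_i\|_1\ge1$, part (a) shows that every column has $\gtrsim k$ nonzero entries.

Both bounds are attained up to any relative Frobenius error $\delta\in(0,1)$. Truncating the SVD at rank $s$ leaves squared error at most $\|C\|_*^2/s$, so rank $O(\delta^{-2}N/k)$ suffices. Deleting the entries with $\rho_{ij}>Rh$ leaves squared error $O(R^{-2}N/k)$, so $O(\delta^{-(d-1)}k)$ entries per column suffice. In this sense,
$$\text{effective rank}\asymp(\lambda N)^{\frac{d-1}{d+1}},\qquad \text{effective rank}\times\text{effective degree}\asymp N .$$

**Example 1** (A representation that LRSSC misses). Suppose $d+1$ of the points are in general position. Express each of them by the other $d$, and every remaining point by the first $d$. This feasible matrix has rank at most $d+1$ and at most $d$ nonzeros per column. The product $N$ in Remark 1 is therefore caused by the objective. Oymak et al. [11] found a related limitation of sums of norms in compressed sensing.

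For several subspaces we use a version of the minimax incoherence of [1] that does not depend on $\lambda$.

**Definition 4** (Uniform incoherence). *Let $\mu_\ell$ be the largest norm of a vector in $\mathcal S_\ell\cap\operatorname{conv}\{\pm x_j: j\text{ not in class }\ell\}$.*

For independent subspaces $\mu_\ell=0$. If all principal angles between $\mathcal S_\ell$ and the other subspaces are at least $\theta$, then $\mu_\ell\le\cos\theta$. Indeed, a nonzero $z=\sum_jw_jx_j$ in the intersection has $\|z\|=\sum_jw_j\langle x_j,z/\|z\|\rangle$ with $\sum_j|w_j|\le1$.

**Theorem 2** (Separation). *Let each $X^{(\ell)}$ be $(\varepsilon_\ell,\kappa)$-regular, and suppose $h_\ell=(\lambda N_\ell)^{-1/(d_\ell+1)}\in[\varepsilon_\ell,1]$. If*
$$\mu_\ell(1+Kh_\ell^2)<1\qquad\text{for all }\ell, \tag{3}$$
*then every solution of (1) obeys SEP, and its diagonal blocks solve (1) for the individual classes. If also $h_\ell\ge K\varepsilon_\ell$ for all $\ell$, the connected components of $W$ are exactly the classes.*

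*When all angles between the subspaces are at least $\theta>0$, condition (3) holds as soon as $\lambda\ge K'\theta^{-(d_\ell+1)}/N_\ell$ for all $\ell$.*

**Remark 2** (Comparison). Theorem 1 of [1] requires $\mu(1+\lambda\sqrt{N_\ell})<\lambda\sigma$ or $\mu(1+\lambda)<\lambda r$. Here $\mu$ is their incoherence, $\sigma\le\sqrt{N_\ell/d_\ell}$ is a singular value, and $r\le1$ is an inradius. The first condition forces $\mu<1/\sqrt{d_\ell}$ and $\lambda>\mu\sqrt{d_\ell/N_\ell}$. The second forces $\lambda>\mu$. When $\mu$ is bounded away from zero and the angles are fixed, Theorem 2 thus improves the threshold by a factor of order at least $\sqrt{N_\ell}$. When $\mu\ge1/\sqrt{d_\ell}$, the factor is of order $N_\ell$.

At these sampling densities a positive angle is necessary.

**Proposition 1** (Intersecting subspaces). *Suppose $\mathcal S_1\cap\mathcal S_2\ne\{0\}$, and $X^{(\ell)}$ is $(\varepsilon_\ell,\kappa)$-regular with $K\varepsilon_\ell\le h_\ell\le1$ for $\ell=1,2$. Then no solution of (1) obeys SEP.*

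### 3.2 Randomized Results

**Definition 5** (Bounded sampling). *A class is $\beta$-sampled if its points are i.i.d. with a density between $1/\beta$ and $\beta$ relative to the uniform distribution on the unit sphere of its subspace.*

In this subsection, constants depend only on $d$ and $\beta$.

**Lemma 1** (Regularity bound). *There are constants $K,\kappa$ such that a $\beta$-sampled class of $N_0\ge2$ points is $(\varepsilon,\kappa)$-regular with probability at least $1-N_0^{-10}$, provided $\varepsilon:=(K\log N_0/N_0)^{1/(d-1)}\le1/4$.*

Combining Lemma 1 with the deterministic theorems gives the following.

**Theorem 3** (LRSSC for random data). *Let $L$ subspaces of dimension $d$ have pairwise angles at least $\theta>0$, and let each carry $N_0\ge2$ points that are $\beta$-sampled. With probability at least $1-LN_0^{-10}$, the following holds simultaneously for all*
$$\frac{K}{\theta^{d+1}N_0}\le\lambda\le\frac{N_0^{2/(d-1)}}{K(\log N_0)^{(d+1)/(d-1)}} . \tag{4}$$
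*For every solution of (1), the connected components are exactly the classes, each block satisfies conclusions (a)–(c) of Theorem 1, and $\gamma_{L+1}\asymp(\lambda N_0)^{-2/(d+1)}$.*

The range (4) is nonempty once $N_0/\log N_0$ exceeds a constant times $\theta^{-(d-1)}$. As $N_0$ grows, it eventually contains every fixed $\lambda>0$.

## 4 Graph Connectivity Problem

Locality does not imply connectivity. A class could split into two interlaced samples, each with its own neighborhood graph. The next proposition rules this out and is the main ingredient of Theorem 1(c).

**Proposition 2.** *There is a constant $\eta\in(0,1]$ such that, in the setting of Theorem 1, every $f\in\mathbb R^N$ satisfies*
$$\frac1k\sum_{i,j:\ \rho_{ij}\le\eta h}(f_i-f_j)^2\ \lesssim\ \mathcal E(f):=\sum_{i,j}W_{ij}(f_i-f_j)^2 .$$

We do not show that nearby points are joined in $W$. We show that they are joined either in $W$ or in the matrix square root $(C^TC)^{1/2}$. A commutator inequality then transfers the second kind of connection back to $W$.

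A larger bandwidth increases the spectral gap, while separation asks for a bandwidth below the angle. The next theorem shows that this conflict is real.

**Theorem 4** (Separation-connectivity tradeoff). *Let $Y\in\mathbb R^{d\times N_0}$ be $(\varepsilon,\kappa)$-regular and let $K\varepsilon\le\theta\le\pi/4$. Consider the three classes*
$$X^{(0)}=\begin{pmatrix}Y\\0\end{pmatrix},\qquad X^{(\pm)}=\begin{pmatrix}\cos\theta\;Y\\ \pm\sin\theta\;Y\end{pmatrix}$$
*in $\mathbb R^{2d}$, whose smallest angle is $\theta$. Over all $\lambda\ge0$ and all solutions of (1) that obey SEP,*
$$\inf\lambda\asymp\theta^{-(d+1)}/N_0,\qquad \sup\gamma_4\asymp\theta^2 .$$

## 5 Practical Issues

The weight $\lambda$ should shrink as data are added. By Theorem 3, holding it fixed makes the spectral gap decay like $N_0^{-2/(d+1)}$, which leaves less margin for estimating the number of subspaces. Taking $\lambda$ at the lower end of (4) preserves SEP and keeps the gap of order $\theta^2$. To obtain a prescribed effective degree $k$ instead, Definition 3 gives $\lambda=N_0^{2/(d-1)}k^{-(d+1)/(d-1)}$.

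## 6 Conclusion and Future Works

On well-sampled subspaces, LRSSC builds a neighborhood graph whose bandwidth governs its rank, sparsity, spectrum and separating power. Our analysis concerns noiseless data that cover the whole sphere of each subspace. This requires a sample size exponential in $d$, and we have not tracked how the constants depend on $d$. Noisy data, data confined to a cone, and sharp constants remain open.

## A Proof of Theorem 1(a) and (b)

### A.1 Optimality condition

This subsection applies to any $X$ with unit columns and any $\lambda\ge0$. Let $C$ solve (1). The objective is finite and convex and the constraints are affine. Hence there are $\Lambda=[\nu_1,\dots,\nu_N]$, $G\in\partial\|C\|_*$, $Z\in\partial\|C\|_1$ and a diagonal $D$ with
$$X^T\Lambda=G+\lambda Z+D. \tag{A.1}$$
Here $\|G\|\le1$, $|Z_{ij}|\le1$ and $Z_{ij}C_{ij}=|C_{ij}|$. Since $C_{ii}=0$, we may set $Z_{ii}=1$ by changing $D$.

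Let $C=U\Sigma V^T$ be the skinny SVD. Then $G=UV^T+G'$ with $U^TG'=0$ and $G'V=0$, so
$$A:=CG^T=(CC^T)^{1/2},\qquad B:=C^TG=(C^TC)^{1/2}.$$
Cauchy–Schwarz, applied to the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$, gives
$$|C_{ij}|\le\sqrt{A_{ii}B_{jj}},\qquad |B_{ij}|\le\sqrt{B_{ii}B_{jj}}. \tag{A.2}$$

Multiply (A.1) on the left by $C^T$ and use $XC=X$. This gives $X^T\Lambda=B+\lambda C^TZ+C^TD$, whose entries yield
$$\langle x_i,\nu_i\rangle=B_{ii}+\lambda\|c_i\|_1, \tag{A.3}$$
$$|\langle x_j,\nu_i\rangle|\le\lambda\|c_j\|_1+|B_{ij}|+|D_{ii}||C_{ij}|. \tag{A.4}$$
Substituting (A.1) into $A_{ii}=\sum_jC_{ij}G_{ij}$ gives
$$0\le A_{ii}\le\sum_j|C_{ij}|\big(|\langle x_i,\nu_j\rangle|-\lambda\big). \tag{A.5}$$
Finally, $1=\langle x_i,Xc_i\rangle\le\sum_j|C_{ji}|(1-\rho_{ij}^2/2)$, so
$$\sum_j|C_{ji}|\rho_{ij}^2\le2(\|c_i\|_1-1). \tag{A.6}$$

### A.2 Bounding the dual vectors

Now assume the hypotheses of Theorem 1. We repeatedly use
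$$\lambda h^2=1/k,\qquad k\ge2 .$$
Projecting $\nu_i$ onto $\mathcal S$ does not change (A.1), so assume $\nu_i\in\mathcal S$. By (A.3) and (A.6), $\|\nu_i\|\ge\lambda$. Write
$$\nu_i=\lambda(1+t_i)u_i,\qquad\|u_i\|=1,\quad t_i\ge0 .$$
Equation (A.3) becomes
$$\lambda t_i=B_{ii}+\lambda(\|c_i\|_1-1)+\tfrac12\lambda(1+t_i)\|x_i-u_i\|^2 .$$
All three terms are nonnegative. Therefore
$$B_{ii}\le\lambda t_i,\qquad\|c_i\|_1\le1+t_i,\qquad\|x_i-u_i\|^2\le2t_i. \tag{A.7}$$

**Lemma A.1** (Long dual vectors are rare). *For a unit $v\in\mathcal S$ and $t\ge16h^2$, the set*
$$J_t(v)=\{j:\ t_j\ge t,\ \rho(u_j,v)\le3\sqrt t\}$$
*has size $\lesssim k\,(h^2/t)^2$.*

*Proof.* Put $r=\min\{\sqrt t,1\}/4$, so that $r\ge\varepsilon$ and $r\ge h/4$. The $\rho$-ball of radius $3\sqrt t$ about $v$ is covered by $O(1)$ balls of radius $r$. Fix one of them, with center $w$, and let
$$I=\mathcal N(w,r),\qquad J=\{j\in J_t(v):\rho(u_j,w)\le r\}.$$
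By regularity, $|I|\ge2$ and $|I|\gtrsim k$.

For $i\in I$ and $j\in J$, choose signs $a_i,b_j$ with $\|a_ix_i-w\|\le r$ and $\|b_ju_j-w\|\le r$. Then $a_ib_j\langle x_i,u_j\rangle\ge1-2r^2$. For $i\ne j$, (A.1) gives
$$a_ib_jG_{ij}\ge\lambda(1+t)(1-2r^2)-\lambda\ge\lambda t/2,$$
where we used $(1+t)\min\{t,1\}\le2t$.

Split $I\cap J$ as evenly as possible between the two sets, giving the larger part to $J$. This produces disjoint $I'\subseteq I$ and $J'\subseteq J$ with $|I'|\ge|I|/3$ and $|J'|\ge|J|/2$. Testing $G$ on the sign vectors of $I'$ and $J'$ gives
$$1\ge\|G\|\ge\tfrac12\lambda t\sqrt{|I'||J'|}.$$
Thus $|J|\lesssim1/(\lambda^2t^2k)=k(h^2/t)^2$. $\square$

**Lemma A.2.** *$A_{ii}\lesssim1/k$ for all $i$.*

*Proof.* The $j$th term of (A.5) can be positive only if $|\langle x_i,u_j\rangle|>1/(1+t_j)$, which implies $\rho(x_i,u_j)\le\sqrt{2t_j}$. By (A.2) and (A.7), such a term is at most $\sqrt{A_{ii}}\,(\lambda t_j)^{3/2}$.

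Among these indices, those with $t_j<16h^2$ satisfy $\rho_{ij}\le2\sqrt{2t_j}\le12h$, so there are $O(k)$ of them. Those with $t\le t_j<2t$, where $t=2^s\cdot16h^2$, belong to $J_t(x_i)$. By Lemma A.1,
$$A_{ii}\lesssim\sqrt{A_{ii}}\;k(\lambda h^2)^{3/2}\Big(1+\sum_{s\ge0}2^{-2s}2^{3s/2}\Big)\lesssim\sqrt{A_{ii}/k}.\qquad\square$$

**Lemma A.3** (Uniform dual bound). *$|D_{ii}|\le4$ and $t_i\lesssim h^2$ for all $i$.*

*Proof.* Every $j\in\mathcal N(u_i,h)$ satisfies
$$\lambda(1+t_i)(1-h^2/2)\le|\langle x_j,\nu_i\rangle|. \tag{A.8}$$
First take such a $j$ different from $i$. By (A.1), the right side is at most $1+\lambda$. Since $h\le1$, we get $\lambda t_i\le2+\lambda h^2\le3$. Now $D_{ii}=\langle x_i,\nu_i\rangle-\lambda-G_{ii}$ and $0\le\langle x_i,\nu_i\rangle-\lambda\le\lambda t_i$. Hence $|D_{ii}|\le4$.

Next we choose a better neighbor. Suppose $j\in\mathcal N(u_i,h)$ and $t\le t_j<2t$ with $t\ge16h^2$. Then $\rho(u_j,u_i)\le2\sqrt t+h$ by (A.7), so $j\in J_t(u_i)$. Let $M\ge16$ and sum Lemma A.1 over $t=2^sMh^2$. Only $O(k/M^2)$ members of $\mathcal N(u_i,h)$ can have $t_j\ge Mh^2$. That set has at least $k/\kappa$ members. For a large enough constant $M$, it therefore contains some $j$ with $t_j<Mh^2$.

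For this $j$, combine (A.8), (A.4), (A.2) and (A.7):
$$\lambda(1+t_i)(1-h^2/2)\le\lambda(1+t_j)+\lambda\sqrt{t_it_j}+4\sqrt{A_{ii}\lambda t_j}.$$
The last term is $O(\lambda h^2)$ by Lemma A.2. Dividing by $\lambda$ gives $t_i\lesssim h^2+h\sqrt{t_i}$, and so $t_i\lesssim h^2$. $\square$

### A.3 From the dual to the solution

By Lemma A.3 there is $T\asymp h^2$ with $T\ge h^2$ and $t_i\le T$ for all $i$.

**Entries.** By (A.7), $B_{jj}\lesssim1/k$. Together with Lemma A.2 and (A.2), this gives $|C_{ij}|\lesssim1/k$.

**Columns.** By (A.6) and (A.7),
$$1\le\|c_i\|_1\le1+T,\qquad\sum_j|C_{ji}|\rho_{ij}^2\le2T. \tag{A.9}$$
Thus the $O(k)$ points of $\mathcal N(x_i,2\sqrt T)$ carry $\ell_1$ mass at least $1/2$ in $c_i$. By Cauchy–Schwarz, $\|c_i\|^2\gtrsim1/k$.

**Rows.** Let $R_i=\sum_j|C_{ij}|$. We have $|\langle x_i,\nu_j\rangle|-\lambda\le\lambda(T-\rho(x_i,u_j)^2/2)$, so (A.5) gives $\sum_j|C_{ij}|\rho(x_i,u_j)^2\le2TR_i$. Also $\rho_{ij}^2\le2\rho(x_i,u_j)^2+4T$ by (A.7). Hence
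$$\sum_j|C_{ij}|\rho_{ij}^2\le8TR_i .$$
At least half of $R_i$ therefore comes from $\mathcal N(x_i,4\sqrt T)$. These are $O(k)$ entries of size $O(1/k)$, so $R_i\lesssim1$. This proves (a).

**Norms.** The absolute row and column sums of $C$ are bounded, so $\|C\|\lesssim1$. Also $\|C\|\ge1$ because $X=XC$. Part (b) now follows from
$$N/k\lesssim\|C\|_F^2\le\|C\|\,\|C\|_*\lesssim\|C\|_*=\operatorname{tr}B\lesssim N/k .\qquad\square$$

For later use, $B^2\preceq\|C\|B$ gives $B_{ii}\ge\|c_i\|^2/\|C\|$. Therefore
$$B_{ii}\asymp1/k=\lambda h^2\qquad\text{for every }i. \tag{A.10}$$

## B Proof of Proposition 2 and Theorem 1(c)

### B.1 Comparison with a neighborhood graph

Let $\rho_{ij}\le\eta h$ with $\eta\le1$, and choose a sign $a$ with $\|x_i-ax_j\|=\rho_{ij}$. Writing $u_i=x_i+(u_i-x_i)$, we get
$$\langle x_i-ax_j,\nu_i\rangle\le\lambda(1+T)\big(\rho_{ij}^2/2+\rho_{ij}\sqrt{2T}\big)\lesssim\eta/k .$$
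Then (A.3), (A.4) and Lemma A.3 give
$$B_{ii}+\lambda\|c_i\|_1\le\lambda\|c_j\|_1+|B_{ij}|+4|C_{ij}|+O(\eta/k).$$
Add the same inequality with $i$ and $j$ exchanged. The $\ell_1$ norms cancel, leaving
$$B_{ii}+B_{jj}\le2|B_{ij}|+4W_{ij}+O(\eta/k).$$
By (A.10), we can fix a small constant $\eta$ such that
$$B_{ij}^2+W_{ij}^2\gtrsim k^{-2}\qquad\text{whenever }\rho_{ij}\le\eta h. \tag{B.1}$$

We remove $B$ with a commutator form of the Araki–Yamagami inequality [12], whose proof we include. Put
$$H=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad (H^2)^{1/2}=\begin{pmatrix}A&0\\0&B\end{pmatrix},\qquad Q=\begin{pmatrix}\operatorname{diag}f&0\\0&\operatorname{diag}f\end{pmatrix}.$$
Work in an orthonormal eigenbasis of $H$, with eigenvalues $\xi_a$. The commutators $[H,Q]$ and $[(H^2)^{1/2},Q]$ have entries $(\xi_a-\xi_b)Q_{ab}$ and $(|\xi_a|-|\xi_b|)Q_{ab}$. The Frobenius norm of the second is therefore at most that of the first. In the original basis this implies
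$$\sum_{i,j}B_{ij}^2(f_i-f_j)^2\le2\sum_{i,j}C_{ij}^2(f_i-f_j)^2 .$$
Combining this with (B.1) and $|C_{ij}|\le W_{ij}\lesssim1/k$ gives
$$k^{-2}\sum_{\rho_{ij}\le\eta h}(f_i-f_j)^2\lesssim\sum_{i,j}W_{ij}^2(f_i-f_j)^2\lesssim k^{-1}\mathcal E(f).$$
This proves Proposition 2. $\square$

### B.2 Lower bound on the eigenvalues

Put $m=d-1$. All weighted degrees are $\asymp1$, so up to constants $\gamma_q$ is the $q$th min-max value of $\mathcal E(f)/\|f\|^2$. We interpolate $f$ to the sphere, a standard device for neighborhood graphs (see [13]).

Take $K\ge4/\eta$, so that $r:=\eta h/2\ge2\varepsilon$. On the unit sphere of $\mathcal S$, define the Lipschitz functions
$$\varphi_i(x)=(r-\rho(x,x_i))_+,\qquad\psi_i=\frac{\varphi_i}{\sum_j\varphi_j},\qquad F=\sum_if_i\psi_i .$$
Regularity at radii $r/2$ and $r$ gives $\sum_j\varphi_j\asymp hk$ and $|\mathcal N(x,r)|\asymp k$. Hence $\psi_i\lesssim1/k$ and $\|\nabla\psi_i\|\lesssim1/(hk)$ almost everywhere. Both vanish unless $i\in\mathcal N(x,r)$.

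Since $\sum_i\psi_i=1$, for every $j$ we have $F-f_j=\sum_i(f_i-f_j)\psi_i$ and $\nabla F=\sum_i(f_i-f_j)\nabla\psi_i$. Apply Cauchy–Schwarz and average over $j\in\mathcal N(x,r)$. With $\Delta(x)=k^{-2}\sum_{i,j\in\mathcal N(x,r)}(f_i-f_j)^2$, this yields
$$h^2\|\nabla F(x)\|^2\lesssim\Delta(x),\qquad\frac1k\sum_{j\in\mathcal N(x,r)}f_j^2\lesssim F(x)^2+\Delta(x).$$

Integrate against the uniform probability measure. A ball of radius $r$ has measure $\asymp k/N$, and two points in the same ball are within $\eta h$ of each other. Proposition 2 thus gives $\int\Delta\lesssim\mathcal E(f)/N$, and so
$$N\!\int\|\nabla F\|^2\lesssim h^{-2}\mathcal E(f),\qquad\|f\|^2\lesssim N\!\int F^2+\mathcal E(f).$$

The Laplacian of the sphere has eigenvalues $l(l+m-1)$, with $O(l^m)$ independent eigenfunctions of degree at most $l$ for $l\ge1$. Its $q$th eigenvalue is therefore $\gtrsim q^{2/m}$ for $q\ge2$. Require $F$ to be orthogonal to the first $q-1$ eigenfunctions. These are $q-1$ linear conditions on $f$, and under them
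$$\|f\|^2\lesssim(1+h^{-2}q^{-2/m})\,\mathcal E(f).$$
The Courant–Fischer theorem gives the lower bound in (2).

### B.3 Upper bound on the eigenvalues

By a volume argument, there are unit vectors $w_1,\dots,w_q$ at pairwise $\rho$-distance more than $4s$, where $s\asymp q^{-1/m}$. If $s<\varepsilon$, then $h^2q^{2/m}\gtrsim1$ and the bound $\gamma_q\le2$ suffices.

Otherwise, put $g_a(i)=(2s-\rho(x_i,w_a))_+$. These vectors have disjoint supports, and $\|g_a\|^2\gtrsim Ns^{m+2}$. By Theorem 1(a),
$$\mathcal E(g_a)\le2\sum_{i\in\mathcal N(w_a,2s)}\sum_jW_{ij}\rho_{ij}^2\lesssim Ns^mh^2 .$$
An edge meets at most two supports, so $\mathcal E(\sum_a\alpha_ag_a)\le2\sum_a\alpha_a^2\mathcal E(g_a)$. On this $q$-dimensional space the Rayleigh quotient is $\lesssim h^2/s^2$, which completes the proof of (2). $\square$

## C Proofs of the Separation Results

### C.1 Constructing a dual certificate (Theorem 2)

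We follow the certificate construction of [1], including their use of dual components outside the subspace. The new input is Lemma A.3.

Solve (1) separately for each class, with multipliers as in Appendix A. For $i$ in class $\ell$, we have $\nu_i\in\mathcal S_\ell$ and $\|\nu_i\|\le\lambda(1+Kh_\ell^2)$.

Let $E$ be the span of the points outside class $\ell$, with the norm whose unit ball is their symmetric convex hull. On $E\cap\mathcal S_\ell$, the functional $\langle\nu_i,\cdot\rangle$ has norm at most $\mu_\ell\|\nu_i\|$. Extend it to $E$ with the same norm by Hahn–Banach. The extension agrees with $\langle\nu_i,\cdot\rangle$ on $E\cap\mathcal S_\ell$, so together they define a functional on $E+\mathcal S_\ell$. A vector $\hat\nu_i$ representing this functional has projection $\nu_i$ on $\mathcal S_\ell$. By (3),
$$|\langle x_j,\hat\nu_i\rangle|\le\mu_\ell\|\nu_i\|<\lambda\qquad\text{for }j\text{ outside class }\ell.$$

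Assemble $C$, $G$ and $D$ block-diagonally, and let $\Lambda=[\hat\nu_1,\dots,\hat\nu_N]$. Keep the diagonal blocks of $Z$ and set $Z_{ji}=\langle x_j,\hat\nu_i\rangle/\lambda$ elsewhere. Then (A.1) holds for the whole data set, so every feasible $C'$ satisfies
$$\langle\Lambda,X\rangle=\langle G,C'\rangle+\lambda\langle Z,C'\rangle\le\|C'\|_*+\lambda\|C'\|_1 .$$
Equality holds for $C'=C$. The inequality is strict if $C'$ violates SEP, because $|Z_{ji}|<1$ between classes. Hence every solution obeys SEP.

The objective is additive over diagonal blocks, so each block is optimal for its class. Theorem 1(c) then gives connectivity. For the last assertion, $\mu_\ell\le\cos\theta$ and $\cos\theta\,(1+\theta^2/2)<1$, so (3) holds whenever $Kh_\ell^2\le\theta^2/2$. $\square$

### C.2 A necessary condition for SEP

Suppose a solution obeys SEP, and take multipliers (A.1) for the whole data set. Both $C$ and $B$ are block diagonal, so (A.4) gives
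$$|\langle x_j,\nu_i\rangle|\le\lambda\|c_j\|_1\qquad\text{for }i,j\text{ in different classes}. \tag{C.1}$$

The diagonal blocks $G^{(\ell)}$ have norm at most one, and $\sum_\ell\langle G^{(\ell)},C^{(\ell)}\rangle=\sum_\ell\|C^{(\ell)}\|_*$. Hence $G^{(\ell)}\in\partial\|C^{(\ell)}\|_*$. The diagonal blocks of (A.1) are therefore optimality conditions for the individual classes. Their dual vectors are $P_\ell\nu_i$, where $P_\ell$ is the orthogonal projection onto $\mathcal S_\ell$. The estimates of Appendix A apply to each regular class with $\varepsilon_\ell\le h_\ell\le1$.

### C.3 Proof of Proposition 1

Suppose a solution obeys SEP. Put $h=\max(h_1,h_2)$ and $\varepsilon=\max(\varepsilon_1,\varepsilon_2)\le h/K$. Let $z\in\mathcal S_1\cap\mathcal S_2$ be a unit vector. Changing the signs of data points only conjugates $C$ by a diagonal sign matrix. We may thus choose $x_i$ in class 1 and $x_j$ in class 2, both within Euclidean distance $\varepsilon$ of $z$.

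By (A.7) and Lemma A.3, $\|P_1\nu_i-\lambda z\|\lesssim\lambda h$. Therefore
$$\langle z-x_i,\nu_i\rangle=\langle z-x_i,P_1\nu_i-\lambda z\rangle+\tfrac12\lambda\|z-x_i\|^2=O(\lambda\varepsilon h). \tag{C.2}$$
With (A.3), this gives $\langle z,P_2\nu_i\rangle=\langle z,\nu_i\rangle\ge\lambda(1-O(h^2))$.

Apply (C.1) to a point of class 2 within $\rho$-distance $\varepsilon$ of the direction of $P_2\nu_i$. With (A.9), this gives $\|P_2\nu_i\|\le\lambda(1+O(h^2))$. Expanding the square, the last two bounds imply $\|P_2\nu_i-\lambda z\|\lesssim\lambda h$. As in (C.2), it follows that $\langle z-x_j,\nu_i\rangle=O(\lambda\varepsilon h)$.

Now (A.3) and (C.1) yield
$$B_{ii}+\lambda\|c_i\|_1=\langle x_j,\nu_i\rangle+O(\lambda\varepsilon h)\le\lambda\|c_j\|_1+O(\lambda\varepsilon h).$$
Exchange the two classes and add. We obtain $B_{ii}+B_{jj}\lesssim\lambda h^2/K$, which contradicts (A.10) when $K$ is large. $\square$

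### C.4 Proof of Theorem 4

Write $N$ for $N_0$. Choose $\lambda$ so that $h$ is a sufficiently small constant multiple of $\theta$. If $K$ is large, Theorems 2 and 1(c) apply. They give SEP with $\lambda\asymp\theta^{-(d+1)}/N$ and $\gamma_4\asymp\theta^2$.

Conversely, suppose a solution obeys SEP for some $\lambda\ge0$, and let $C$ be one of its blocks. Every block solves (1) for $Y$, so $\operatorname{diag}(C,C,C)$ is also a solution. Apply (A.3) and (C.1) to it. Since $x_i^{(+)}+x_i^{(-)}=2\cos\theta\,x_i^{(0)}$, we get $\cos\theta\,(B_{ii}+\lambda\|c_i\|_1)\le\lambda\|c_i\|_1$. That is,
$$B_{ii}\le(\sec\theta-1)\,\lambda\|c_i\|_1. \tag{C.3}$$

Sum over $i$ and use $\|C\|_1\le N\|C\|_F\le N\|C\|_*$. This gives $\lambda N(\sec\theta-1)\ge1$, so $\lambda>0$ and $h<1$. If $h\ge\varepsilon$, then (C.3), (A.9) and (A.10) give $h\lesssim\theta$. If $h<\varepsilon$, the same bound is immediate. Hence $\lambda\gtrsim\theta^{-(d+1)}/N$.

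It remains to bound the gap. If $h\ge\varepsilon$, then $\|C\|_1\le N(1+O(\theta^2))$ by (A.9). Adding the optimality inequalities for two weights shows that the $\ell_1$ norm of a solution cannot increase with $\lambda$. Comparison with the weight at which $h=\varepsilon$ therefore gives the same bound when $h<\varepsilon$. By (A.6), in both cases
$$\sum_{i,j}W_{ij}\rho_{ij}^2\lesssim N\theta^2$$
within this block.

Take orthogonal unit vectors $w,w'\in\mathbb R^d$ and set $f_i=\rho(y_i,w)-b$, with $b$ chosen to make the degree-weighted mean zero. Then $\mathcal E(f)\lesssim N\theta^2$. The sets $\mathcal N(w,1/4)$ and $\mathcal N(w',1/4)$ each contain $\gtrsim N$ points, and the values of $f$ on them differ by at least $\sqrt2-1/2$. All weighted degrees are at least one, so the degree-weighted squared norm of $f$ is $\gtrsim N$. The second eigenvalue of this block is thus $\lesssim\theta^2$. Each of the other two blocks has a zero eigenvalue, so $\gamma_4\lesssim\theta^2$. $\square$

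## D Proof of the Randomized Results

*Proof of Lemma 1.* Take an $\varepsilon/4$-net of the sphere with $O(\varepsilon^{-(d-1)})$ points. Consider the $\rho$-balls centered on the net with radii $2^s\varepsilon/2\le4$, $s\ge0$. There are $O(N_0\log N_0)$ of them. A ball of radius $r$ in this family has expected count $\asymp N_0r^{d-1}\gtrsim K\log N_0$. For large $K$, Chernoff's bound and a union bound put all counts within a factor two of their means, with probability at least $1-N_0^{-10}$.

Any ball of radius $r\in[\varepsilon,1]$ contains a ball of the family with radius at least $r/4$, and lies in one with radius at most $4r$. This gives the counting bounds of Definition 2, with $\kappa$ independent of $K$. Enlarging $K$ ensures $N_0\varepsilon^{d-1}\ge2\kappa$. $\square$

*Proof of Theorem 3.* Let $h=(\lambda N_0)^{-1/(d+1)}$ and let $\varepsilon$ be as in Lemma 1. When the constant in (4) is large, that range makes both $h/\theta$ and $\varepsilon/h$ as small as required. In particular $h\le1$ and $\varepsilon\le1/4$. By Lemma 1 and a union bound, all classes are regular with probability at least $1-LN_0^{-10}$. This event does not depend on $\lambda$, and on it Theorems 1 and 2 apply. Finally, $\gamma_{L+1}$ is the smallest of the second eigenvalues of the blocks, which is $\asymp h^2$ by (2). $\square$

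## References

[1] Y.-X. Wang, H. Xu and C. Leng. Provable subspace clustering: When LRR meets SSC. *NIPS*, 2013.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[3] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 2013.

[4] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[5] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[6] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

[7] Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

[8] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 2015.

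[9] S. Zhang, G. Mordant, T. Matsumoto and G. Schiebinger. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816.

[10] M. Tepper, A. M. Sengupta and D. Chklovskii. Clustering is semidefinitely not that hard: Nonnegative SDP for manifold disentangling. arXiv:1706.06028.

[11] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

[12] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 1981.

[13] D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *Journal of Spectral Theory*, 2014.
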